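# Greedy and Cyclic Block Coordinate Gradient Descent Converge With Finite Length on Convex Problems

Claude

*Autonomous unpublished manuscript*

***Abstract*—This paper settles whether the iterates of greedy block coordinate descent (GBCD) converge under convexity alone. The objective is a finite-dimensional convex function with Lipschitz gradient plus a block-separable convex penalty, and it is assumed to have a minimizer. The steps may use any uniformly bounded and uniformly positive definite metrics that pass the usual backtracking test. Under the Gauss-Southwell-r, -q and -s rules, and under every essentially cyclic rule, we prove that the iterates converge to a minimizer. The length of their path is at most a dimension-dependent constant times the initial distance to the solution set. No error bound, Kurdyka-Łojasiewicz (KL) inequality or coercivity is needed. The proof rests on a geometric theorem: approximate projections onto nested convex sets with a common point have finite total length, for any fixed approximation factor. For convex functions, this theorem also removes the KL assumption from the Attouch-Bolte-Svaiter convergence theorem. A planar example shows that an unrestricted block order can destroy convergence.**

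***Index Terms*—Block coordinate descent, convergence of iterates, finite length, Gauss-Southwell rule, joint sparsity.**

## I. Introduction

Sparse methods for direction of arrival (DOA) estimation minimize a convex data-fit term plus an $\ell_{2,1}$-norm penalty. Wei, Yuan, and Ling [1] solve this problem with the GBCD algorithm, which updates only the block with the longest proximal step, optionally weighted by a MUSIC prior. The directions are read from the iterate itself. Since the minimizer need not be unique, convergence of the objective values does not show that the estimate settles down.

For this reason, [1] goes beyond the cluster-point theorem of Tseng and Yun [2]. Its Lemma 2 asserts that block coordinate gradient descent with Armijo steps produces a convergent sequence on every coercive convex problem. The argument shows that consecutive iterates become close and infers that the sequence is Cauchy. This inference is not valid, and we show below that the lemma fails as stated. The question behind it remains: does a greedy selection rule force the iterates to converge?

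Existing theory gives rates for the objective values under greedy and cyclic rules [3]–[5]. For the iterates, there are three main approaches. The first assumes an error bound [2], [6], or the KL inequality [7], [8]. These cover many structured problems, but smooth convex functions can violate the KL inequality even in the plane [9]. The second shows that the distance to every minimizer almost decreases. This works for independently sampled blocks [10] and for metrics of summable variation [11], whereas a greedy or cyclic step can move away from a minimizer.

The third approach uses self-contracted curves, which approach each of their later points monotonically. Bounded self-contracted curves have finite length in Euclidean space [12], [13] and in every finite-dimensional normed space [14]. This gives length bounds for full gradient and proximal gradient steps [15], [16], but coordinate descent paths need not be self-contracted. For the relaxations studied in [17], finite length is proved in the plane or under a small tolerance, and one of them admits bounded curves of infinite length in $\mathbb R^3$. There is also negative evidence. Bolte and Pauwels [18] construct smooth convex functions on which exact block minimization and exact line search fail to converge. To the best of our knowledge, the case of greedy or cyclic gradient steps has remained open, even without a penalty.

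This paper makes three contributions.

- We bound the length of any path in $\mathbb R^n$ whose steps separate the current point from all later points by a fixed fraction of the step length. The fraction may be arbitrarily small. The proof borrows the averaging over directions introduced in [12] and, like [14], uses induction on the dimension.
- We prove convergence with finite length for greedy and essentially cyclic block coordinate gradient descent. The problem is convex and has a minimizer, its smooth part has a Lipschitz gradient, and the steps satisfy (4) and (5) below. For GBCD, the constant in the length bound is independent of the data and of the coherence of the basis matrix.
- We show that convexity can replace the KL inequality in the abstract convergence theorem of [7]. This covers, for example, steepest descent in any norm.

Section II describes the algorithms. Section III states the geometric theorem and the convergence theorem. Section IV derives consequences for GBCD and other methods. Section V gives the counterexample, and Section VI concludes. The longer proofs are in the appendices.

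Throughout, $\|\cdot\|$ is the Euclidean norm, and complex matrices are identified with real vectors. We write $x^i$ for the $i$-th block of $x$ and $x^{\mathcal J}$ for the blocks indexed by $\mathcal J\subseteq\mathcal M=\{1,\ldots,M\}$. The symbols $\partial$, $\operatorname{conv}$ and $\operatorname{dist}$ denote the convex subdifferential, the convex hull and the distance to a set.

## II. Problem Formulation

Split $x\in\mathbb R^n$ into $M$ blocks and consider

$$\min_x\ F(x)=G(x)+H(x),\qquad H(x)=\sum_{i=1}^M H_i(x^i). \tag{1}$$

Here $G:\mathbb R^n\to\mathbb R$ is convex with $L$-Lipschitz gradient, each $H_i$ is closed, proper and convex, and the solution set $X^*$ is nonempty. The DOA problem of [1] is the special case

$$\min_{\mathbf S\in\mathbb C^{M\times R}}\ \tfrac12\|\mathbf X-\mathbf B\mathbf S\|_F^2+\lambda\|\mathbf S\|_{2,1}, \tag{2}$$

where $\mathbf B$ holds the steering vectors and the blocks are the rows of $\mathbf S$.

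Following [2], for a symmetric $Q\succ0$ and a nonempty $\mathcal J\subseteq\mathcal M$, define

$$d_Q(x,\mathcal J)=\arg\min_{d:\ d^i=0\ \forall i\notin\mathcal J}\Big\{\langle\nabla G(x),d\rangle+\tfrac12\langle Qd,d\rangle+H(x+d)-H(x)\Big\}, \tag{3}$$

and let $-q_Q(x,\mathcal J)$ be the minimum value. Starting from $x_0\in\operatorname{dom}H$, the algorithm takes the steps

$$x_{k+1}=x_k+d_k,\qquad d_k=d_{Q_k}(x_k,\mathcal J_k),\qquad \kappa^{-1}LI\preceq Q_k\preceq\kappa LI, \tag{4}$$

where $\kappa\ge1$ is fixed. The stepsize is absorbed in $Q_k$, which may change arbitrarily with $k$. For a fixed $a\in(0,1]$ we require the backtracking test

$$G(x_{k+1})-G(x_k)-\langle\nabla G(x_k),d_k\rangle\le\langle Q_kd_k,d_k\rangle-aL\|d_k\|^2. \tag{5}$$

Every constant stepsize $\beta\in(0,2/L)$, with $Q_k=I/\beta$, passes this test for some $a$. When $H=0$, conditions (4) and (5) cover all Armijo stepsizes that stay bounded away from zero and infinity. When $H\ne0$, they are more restrictive than the modified Armijo rule in [1], [2].

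We consider four rules for choosing $\mathcal J_k$, where $\nu_0\in(0,1]$ is fixed.

1) *Gauss-Southwell-r:* $\|d_k\|\ge\nu_0\|d_{Q_k}(x_k,\mathcal M)\|$. The weighted and unweighted rules of [1] are of this type.

2) *Gauss-Southwell-q:* $q_{Q_k}(x_k,\mathcal J_k)\ge\nu_0\,q_{Q_k}(x_k,\mathcal M)$.

3) *Gauss-Southwell-s:* $\mathcal J_k=\{i\}$, where $i$ maximizes $\zeta_i(x_k)=\operatorname{dist}\big(0,\nabla G(x_k)^i+\partial H_i(x_k^i)\big)$. The distance to the empty set is $+\infty$.

4) *Essentially cyclic:* for a fixed $T$, every block is selected at least once in any $T$ consecutive iterations.

## III. Global Convergence With Finite Length

We first reduce the four rules to a single inequality. We then state the geometric theorem and show that it applies to the iterates.

### A. A Common Progress Condition

Define the full proximal gradient step and its length by

$$r(x)=d_{LI}(x,\mathcal M),\qquad \sigma_k=\|r(x_k)\|. \tag{6}$$

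The map $x\mapsto x+r(x)$ is nonexpansive, and its fixed points form $X^*$. Hence $r$ is 2-Lipschitz and vanishes exactly on $X^*$. We denote the length of the path between iterations $k$ and $j$ by

$$\ell(k,j)=\sum_{l=k}^{j-1}\|d_l\|.$$

*Lemma 1:* Under (4) and (5), $F(x_k)-F(x_{k+1})\ge aL\|d_k\|^2$. If one of the rules 1)–4) is used, then there are an integer $T\ge1$ and a number $\nu>0$ such that

$$F(x_k)-F(x_{k+T})\ge\nu L\sigma_k^2\qquad\text{for all }k. \tag{7}$$

They depend only on $M$, $a$, $\kappa$ and the parameter of the rule.

*Proof:* See Appendix A. ∎

From now on, the selection rule enters only through (7).

### B. Paths That Cut Off Their Past

*Definition 1:* Let $\theta\in(0,1]$ and $\varepsilon\ge0$. A *$(\theta,\varepsilon)$-path* consists of points $y_0,\ldots,y_m$ with $m\ge1$, times $t_0<\cdots<t_m$, and vectors $g_0,\ldots,g_{m-1}$ of norm at most one, subject to the following conditions. Put $s_k=t_{k+1}-t_k$ and define the *cuts*

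$$\varphi_k(y)=\langle g_k,y-y_k\rangle+\theta s_k.$$

Then, for all $0\le k<j\le m$,

$$\|y_{k+1}-y_k\|\le s_k,\qquad \varphi_k(y_j)\le\varepsilon(t_j-t_k). \tag{8}$$

The *duration* of the path is $\Lambda=t_m-t_0$.

The duration bounds the length. When $\varepsilon=0$, the half-space $\{\varphi_k\le0\}$ contains all later points and misses $y_k$ by at least $\theta s_k$. The tolerance $\varepsilon$ is needed both for the induction and for nonsmooth penalties. Any run of consecutive steps is again a $(\theta,\varepsilon)$-path with the same cuts. Set

$$\eta=(\theta/1000)^{(2n+1)!!},\qquad (2n+1)!!=3\cdot5\cdots(2n+1). \tag{9}$$

The central lemma says that, however short the individual steps are, one cut excludes an earlier point by a fixed fraction of the whole duration.

*Lemma 2:* Every $(\theta,\eta)$-path in $\mathbb R^n$ has indices $h\le k$ such that $\varphi_k(y_h)\ge\eta\Lambda$.

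*Proof:* See Appendix B. ∎

*Theorem 1:* Consider a $(\theta,\eta/8)$-path in $\mathbb R^n$, and let $Z$ be a nonempty set on which all its cuts are nonpositive. Then

$$\Lambda\le\eta^{-1}\max_k\operatorname{dist}(y_k,Z)\qquad\text{and}\qquad\Lambda\le K\operatorname{dist}(y_0,Z), \tag{10}$$

where $K=K(n,\theta)=\big(16/(\theta\eta)\big)^{1+(9/\eta)^n}$.

*Proof:* See Appendix C. ∎

*Corollary 1:* Let $\mathcal K_1\supseteq\mathcal K_2\supseteq\cdots$ be closed convex subsets of $\mathbb R^n$ with nonempty intersection $Z$. Suppose that

$$y_{k+1}\in\mathcal K_{k+1},\qquad\|y_{k+1}-y_k\|\le\theta^{-1}\operatorname{dist}(y_k,\mathcal K_{k+1})$$

for all $k\ge0$. Then $\sum_k\|y_{k+1}-y_k\|\le K\operatorname{dist}(y_0,Z)$.

*Proof:* Discard the zero steps and use arc length as time. Let $g_k$ be the unit vector pointing to $y_k$ from its projection on $\mathcal K_{k+1}$. Then $\varphi_k\le0$ on $\mathcal K_{k+1}$, so Theorem 1 applies to every finite initial part of the sequence. ∎

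### C. Convergence of the Iterates

It is natural to apply Corollary 1 to the sublevel sets of $F$, but a nonsmooth penalty prevents this. A tiny nonzero row of $\mathbf S$ in (2) can contribute a large subgradient and still be ignored by the greedy rule. The next lemma shows that such blocks cause an error that is only sublinear in the path length.

*Lemma 3:* Assume (4), (5) and (7). There are $\gamma\in(0,1]$ and $C_1>0$, depending only on $M,T,a,\kappa,\nu$, with the following property. Let $k<k'$ satisfy $\sigma_l\ge\sigma_k/2>0$ for $k\le l<k'$, and put $g=-r(x_k)/\sigma_k$. Then, for every $j\ge k'$,

$$\langle g,x_j-x_k\rangle\le-\gamma\,\ell(k,k')+C_1\Big(\sigma_k+\sqrt{\sigma_k\,\ell(k,j)}\Big). \tag{11}$$

For every $z\in X^*$, the quantity $\langle g,z-x_k\rangle$ is at most the right-hand side of (11) with $j=k'$.

*Proof:* See Appendix D. ∎

We can now state the main result.

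*Theorem 2:* Consider problem (1) under the assumptions of Section II. Let $\{x_k\}$ satisfy (4), (5) and one of the rules 1)–4), or more generally (7). Then $x_k$ converges to a point of $X^*$, and

$$\sum_{k=0}^{\infty}\|x_{k+1}-x_k\|\le C\operatorname{dist}(x_0,X^*), \tag{12}$$

where $C$ depends only on $n,T,a,\kappa,\nu$.

*Proof:* See Appendix E. ∎

*Remark 1:* Boundedness of the iterates is part of the conclusion, and $X^*$ may be unbounded. The constant produced by the proof is very large, and we do not claim that it is sharp. Some dependence on $n$ is unavoidable, even for full gradient descent on quadratics [15].

## IV. Consequences for GBCD and Other Descent Methods

### A. GBCD With Weights and General Losses

Replace the least squares term in (2) by $\mathcal L(\mathbf B\mathbf S)$, where $\mathcal L$ is convex, bounded below, and has a 1-Lipschitz gradient. This includes least squares and the Huber loss.

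*Corollary 2:* Suppose that $\lambda>0$ and that the columns $\mathbf b_i$ of $\mathbf B$ have the same nonzero norm. Run GBCD with stepsize $\beta=1/\|\mathbf b_i\|^2$, selecting a row that maximizes its weight times its step length. The positive weights may change with the iteration, provided that the ratio of the largest to the smallest is always at most $W$. Then the iterates converge to a minimizer, and (12) holds with a constant depending only on $M$, $R$ and $W$.

*Proof:* The objective is coercive, so a minimizer exists. We may take $L=M/\beta$, so that (4) holds with $\kappa=M$. For a step in one row, the left-hand side of (5) is at most $\|d_k\|^2/(2\beta)$. Thus (5) holds with $a=1/(2M)$. Rule 1) holds with $\nu_0=1/(W\sqrt M)$. Apply Theorem 2 with $n=2MR$. ∎

In particular, the constant stays bounded when neighboring steering vectors become arbitrarily correlated.

### B. Rates Without Bounded Sublevel Sets

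The sublinear rates in [4], [5] for block descent involve the radius of the initial sublevel set, which can be infinite. For smooth problems, Theorem 2 removes this quantity.

*Corollary 3:* In Theorem 2, suppose that $H=0$, and put $\delta_k=F(x_k)-\min F$. Then $\delta_k=o(1/k)$, and for $k\ge T$,

$$\delta_k\le\frac{C^2L\operatorname{dist}(x_0,X^*)^2}{\nu\lfloor k/T\rfloor}.$$

*Proof:* Let $x_\infty$ be the limit. Convexity gives $\delta_k\le L\sigma_k\|x_k-x_\infty\|$. As long as $\delta_{k+T}>0$, inequality (7) therefore implies

$$\frac1{\delta_{k+T}}-\frac1{\delta_k}\ge\frac{\nu}{L\|x_k-x_\infty\|^2}.$$

Sum over multiples of $T$. The distances $\|x_k-x_\infty\|$ are bounded by (12) and tend to zero, which gives both claims. ∎

### C. Descent Methods Without the KL Inequality

The abstract theorem of [7] derives convergence from a sufficient decrease condition, a relative error condition and the KL inequality. For convex functions with a minimizer, the first two conditions are enough. No smoothness or separability is assumed here.

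*Theorem 3:* Let $F$ be a closed proper convex function on $\mathbb R^n$ whose set $X^*$ of minimizers is nonempty. Let $x_0\in\operatorname{dom}F$ and $s_k=\|x_{k+1}-x_k\|$. Suppose that for some $\alpha,b>0$ and all $k$,

$$F(x_{k+1})\le F(x_k)-\alpha s_k^2,\qquad\operatorname{dist}\big(0,\partial F(x_{k+1})\big)\le bs_k. \tag{13}$$

Then $x_k$ converges to a minimizer, and $\sum_ks_k\le C'\big(s_0+\operatorname{dist}(x_0,X^*)\big)$, where $C'$ depends only on $n$ and $b/\alpha$.

*Proof:* If some $s_k=0$, then $x_{k+1}\in X^*$ and the sequence stays there. It therefore suffices to bound finite initial runs of nonzero steps.

Call $k\ge1$ *good* if $s_k\ge s_{k-1}/2$. For good $k$, choose $w_k\in\partial F(x_k)$ with $\|w_k\|\le bs_{k-1}$ and put $g_k=w_k/(bs_{k-1})$. If $y$ is a later iterate or a minimizer, then

$$\langle g_k,y-x_k\rangle\le\frac{F(y)-F(x_k)}{bs_{k-1}}\le-\frac{\alpha}{2b}s_k.$$

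A good step and the steps that follow it before the next good index have total length at most $2s_k$. Hence the iterates with good indices, followed by the final iterate and timed by arc length, form a $(\theta,0)$-path with $\theta=\min\{1,\alpha/(4b)\}$. Its cuts are nonpositive on $X^*$. The steps before the first good index have total length at most $2s_0$. Theorem 1 gives

$$\sum_ks_k\le2s_0+K\big(2s_0+\operatorname{dist}(x_0,X^*)\big).$$

Thus $x_k$ converges. By (13) and the closedness of the graph of $\partial F$, the limit is a minimizer. ∎

For example, let $\|\cdot\|_\circ$ be any norm with dual norm $\|\cdot\|_*$. Suppose that $G$ is convex, has a minimizer, and satisfies $\|\nabla G(x)-\nabla G(y)\|_*\le L\|x-y\|_\circ$. Steepest descent takes a step $d_k$ minimizing $\langle\nabla G(x_k),d\rangle+\frac L2\|d\|_\circ^2$. This step decreases $G$ by at least $\frac L2\|d_k\|_\circ^2$, and $\|\nabla G(x_{k+1})\|_*\le2L\|d_k\|_\circ$. By equivalence of norms, (13) holds, so the iterates converge.

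## V. Necessity of a Selection Rule

Lemma 2 of [1] places no restriction on the order of the blocks. The following example shows that one is needed. It adapts to gradient steps the idea of circling a square, which [18] uses for exact block minimization.

*Proposition 1:* There is a coercive convex function on $\mathbb R^2$ with 1-Lipschitz gradient, and an order that selects both coordinates infinitely often, for which coordinate gradient descent with unit stepsize does not converge from some starting point. Every step satisfies (5) and the modified Armijo rule of [1].

*Proof:* For $j\ge0$, put $u_j=(\cos\frac{j\pi}2,\sin\frac{j\pi}2)$ and $c_j=10^{-(j+2)^2}$, and define

$$p_j(x)=\langle u_j,x\rangle-\frac{2^{-j}}{12}\langle u_{j+1},x\rangle-1-2^{-j-1},\qquad G(x)=\frac12\sum_{j\ge0}c_j\max\{p_j(x),0\}^2.$$

The function $G$ is convex with 1-Lipschitz gradient, and its first four terms make it coercive. A unit coordinate gradient step $d$ decreases $G$ by at least $\|d\|^2/2$. This gives (5) and the Armijo rule.

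Let $I_j=[1+2^{-j},1+2^{1-j}]$. Leg $j\ge1$ starts at a point with $\langle u_{j-1},x\rangle\in I_{j-1}$ and $\langle u_j,x\rangle\in I_j$. It updates the coordinate parallel to $u_{j+1}$ as long as $\langle u_{j+1},x\rangle<1+2^{-j-1}$. Consider the rectangle

$$\langle u_j,x\rangle\in I_j,\qquad-1-2^{2-j}\le\langle u_{j+1},x\rangle\le1+2^{-j-1}.$$

There, both coordinates have modulus at most $1+2^{2-j}\le3$, so $p_i(x)\le\langle u_i,x\rangle-1-2^{-i-2}$. The terms of $G$ contribute to the step $-\langle\nabla G(x),u_{j+1}\rangle$ as follows.

- The terms $i\le j-2$ vanish. For $i\le j-4$, use the bound on the coordinates. For the other two, use $u_{j-3}=u_{j+1}$ and $u_{j-2}=-u_j$.
- The term $i=j-1$ contributes a nonnegative amount, since $u_{j-1}=-u_{j+1}$.
- The term $i=j$ contributes at least $c_j4^{-j}/48$, since $p_j(x)\ge2^{-j-2}$.
- The terms $i>j$ contribute at most $3\sum_{i>j}c_i\le c_j4^{-j}/96$ in absolute value.

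Each step therefore advances along $u_{j+1}$ by at least $c_j4^{-j}/96$ and by at most $3\sum_{i\ge j-1}c_i\le2^{-j-1}$. The leg ends after finitely many steps with $\langle u_{j+1},x\rangle\in I_{j+1}$, so leg $j+1$ can begin. The endpoints of the legs accumulate at all four corners of $[-1,1]^2$. ∎

## VI. Conclusion

On finite-dimensional convex problems of the form (1) that have a minimizer, block coordinate gradient descent with the steps (4) and (5) converges along a path of finite length under greedy and essentially cyclic rules. This establishes the convergence claimed for GBCD in [1], with MUSIC weights and for general smooth convex losses. The selection rule is essential, since the Armijo condition alone permits the iterates to circle forever.

Two questions remain open. The first is the true growth of $K(n,\theta)$ with the dimension. The second is whether, for nonsmooth penalties, (5) can be weakened to the modified Armijo rule with stepsizes bounded away from zero.

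## Appendix A: Proof of Lemma 1

Dividing $F$ and $Q_k$ by $L$ does not change the iterates, so we assume $L=1$. The optimality condition for $d=d_Q(x,\mathcal J)$ is

$$-(\nabla G(x)+Qd)^i\in\partial H_i(x^i+d^i),\qquad i\in\mathcal J. \tag{14}$$

Put $\Delta=H(x)-H(x+d)-\langle\nabla G(x),d\rangle$. By (14), $\Delta\ge\langle Qd,d\rangle$. Since $q_Q(x,\mathcal J)=\Delta-\frac12\langle Qd,d\rangle$, we obtain

$$\tfrac12\langle Qd,d\rangle\le q_Q(x,\mathcal J)\le\Delta. \tag{15}$$

Let $\Delta_k$ be the value of $\Delta$ at iteration $k$. Then (5) gives

$$F(x_k)-F(x_{k+1})\ge\Delta_k-\langle Q_kd_k,d_k\rangle+a\|d_k\|^2\ge\max\Big\{a\|d_k\|^2,\ \frac a\kappa\Delta_k\Big\}. \tag{16}$$

This proves the first claim.

Next let $v=d_I(x,\mathcal J)$, which agrees with $r(x)$ on $\mathcal J$. Monotonicity of the subdifferentials in (14) gives $\langle v-Qd,d-v\rangle\ge0$. For $Q\preceq\kappa I$ this implies $\|v\|^2\le(1+\kappa)\|v\|\|d\|$, so

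$$\|r(x)^{\mathcal J}\|\le(1+\kappa)\|d_Q(x,\mathcal J)\|. \tag{17}$$

Under rule 1), (17) gives $\|d_k\|\ge\nu_0\sigma_k/(1+\kappa)$. Under rule 2), (15) and (17) give $\Delta_k\ge\nu_0\sigma_k^2/(2\kappa(1+\kappa)^2)$. In both cases, (16) yields (7) with $T=1$.

For the other two rules, put $\ell=\ell(k,k+T)$. By (16), $F(x_k)-F(x_{k+T})\ge a\ell^2/T$. It suffices to bound $\sigma_k$ by a multiple of $\ell$.

Under rule 4), each block $i$ belongs to some $\mathcal J_l$ with $k\le l<k+T$. By (17) and the Lipschitz property of $r$, we have $\|r(x_k)^i\|\le(3+\kappa)\ell$. Thus $\sigma_k\le\sqrt M(3+\kappa)\ell$.

Under rule 3), take $T=M$. Some block $i$ has two successive selections at iterations $l<l'$ in $\{k,\ldots,k+M\}$. Since $x_{l'}^i=x_{l+1}^i$, condition (14) gives

$$\zeta_i(x_{l'})\le\|\nabla G(x_{l'})-\nabla G(x_l)-Q_ld_l\|\le(1+\kappa)\ell.$$

Monotonicity and (14) also give $\|r(x)^j\|\le\zeta_j(x)$ for every block $j$. Since block $i$ is the maximizer at iteration $l'$, we get $\sigma_{l'}\le\sqrt M(1+\kappa)\ell$. Finally, $\sigma_k\le\sigma_{l'}+2\ell$. ∎

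## Appendix B: Proof of Lemma 2

Define $\varepsilon_0=\theta/2$ and $\varepsilon_n=(\varepsilon_{n-1}/60)^{2n+1}$. Since $\varepsilon_n/500\ge(\varepsilon_{n-1}/500)^{2n+1}$, we have $\varepsilon_n\ge\eta$. It therefore suffices to prove the lemma with $\varepsilon_n$ in place of $\eta$, in both the hypothesis and the conclusion.

We use induction on $n$. For $n=0$ there is no such path, because (8) would give $\theta s_0\le\varepsilon_0s_0$. Let $n\ge1$ and write

$$\omega=\varepsilon_{n-1},\qquad\varepsilon=\varepsilon_n,\qquad\rho=(\omega^2/384)^n.$$

Then $\omega\le\theta$ and $\varepsilon\le\omega\rho/512$.

*Step 1: Runs whose normals lie near a hyperplane.* Call a run of consecutive steps *flat* if some unit vector $e$ satisfies $|\langle g_k,e\rangle|\le\omega/2$ for all its steps. Consider a nonempty flat run of duration $D$, and project its points and normals onto $e^\perp$. This changes each value $\varphi_k(y_j)$ by at most $\frac\omega2|t_j-t_k|$. Since $\varepsilon\le\omega/2$, the projected run is a $(\theta,\omega)$-path in dimension $n-1$. By induction, the original run has indices $h\le k$ with $\varphi_k(y_h)\ge\omega D/2$.

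*Step 2: Partition into segments.* Scan the steps in order, and close the current segment as soon as it ceases to be flat. Every segment, except possibly the last, is not flat. Every segment becomes flat or empty when its final step is removed. Let $D_1,D_2,\ldots$ be the durations of the segments.

Each segment $j$ contains step indices $h_j\le k_j$ such that

$$\varphi_{k_j}(y_{h_j})\ge\omega D_j/4. \tag{18}$$

Indeed, if its final step $k$ has $s_k\ge D_j/2$, take $h_j=k_j=k$. Otherwise apply Step 1 to the preceding steps.

If $D_1\ge\Lambda/4$, then (18) finishes the proof. Assume that $D_1<\Lambda/4$. Call a segment $j\ge2$ *major* if $D_j\ge D_{j-1}/2$. The other segments $j\ge2$ have total duration at most $\Lambda/2$. Hence

$$\sum_{j\text{ major}}D_j\ge\Lambda/4. \tag{19}$$

*Step 3: Each major segment makes progress in many directions.* Fix a major segment $j$. Let $P_j$ be the convex hull of the origin and the normals of segment $j-1$. That segment is not flat, so $P_j$ has width at least $\omega/2$ in every direction. Equivalently, $P_j-P_j$ contains the centered ball of radius $\omega/2$.

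The Rogers-Shephard inequality [19] states that $\operatorname{vol}(P-P)\le\binom{2n}{n}\operatorname{vol}(P)$ for every convex body $P\subset\mathbb R^n$. Since $\binom{2n}n\le4^n$, the volume of $P_j$ is at least that of a ball of radius $\omega/8$. Therefore the set

$$U_j=g_{k_j}+\frac\omega{24}P_j$$

lies in the centered ball of radius 2 and occupies at least a fraction $\rho$ of its volume.

Each $u\in U_j$ is the gradient of an affine function

$$\psi_{j,u}=\varphi_{k_j}+\frac\omega{24}\sum_k\lambda_k\varphi_k,\qquad\lambda_k\ge0,\quad\sum_k\lambda_k\le1,$$

where $k$ ranges over segment $j-1$. This is a nonnegative combination of cuts with total weight at most 2.

Segments $j-1$ and $j$ together last at most $3D_j$. Thus $\varphi_k(y_{h_j})\ge-3D_j$ for every $k$ in the sum, and (18) gives

$$\psi_{j,u}(y_{h_j})\ge\omega D_j/8. \tag{20}$$

If $l$ exceeds every step index of segment $j$, then (8) gives $\psi_{j,u}(y_l)\le2\varepsilon(t_l-t_{h_j}+3D_j)$. Subtracting this from (20), we obtain

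$$\langle u,y_{h_j}-y_l\rangle\ge\omega D_j/8-6\varepsilon D_j-2\varepsilon(t_l-t_{h_j}). \tag{21}$$

*Step 4: One direction serves many segments.* Average over the ball of radius 2 and use (19). There is a vector $u$ such that the major segments $j_1<\cdots<j_p$ with $u\in U_{j_i}$ have total duration at least $\rho\Lambda/4$. Put $z_i=y_{h_{j_i}}$ and $\psi=\psi_{j_p,u}$. By (20) and (21),

$$\psi(z_1)=\psi(z_p)+\sum_{i=1}^{p-1}\langle u,z_i-z_{i+1}\rangle\ge\frac{\omega\rho\Lambda}{32}-8\varepsilon\Lambda\ge8\varepsilon\Lambda.$$

Since $\psi$ has total weight at most 2, some cut satisfies $\varphi_k(y_h)\ge4\varepsilon\Lambda$ with $h=h_{j_1}$. If $h>k$, then (8) would give $\varphi_k(y_h)\le\varepsilon\Lambda$. Hence $h\le k$, which completes the induction. ∎

## Appendix C: Proof of Theorem 1

Each cut is 1-Lipschitz and nonpositive on $Z$, so $\varphi_k(y_h)\le\operatorname{dist}(y_h,Z)$. The first bound in (10) follows from Lemma 2.

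For the second bound, fix $z\in Z$ and shift the times so that $t_0=\|y_0-z\|$. Then $\|y_k-z\|\le t_k$ for all $k$. Since $\varphi_k(z)\le0$, we have $\theta s_k\le t_k$. In particular, $t_0>0$ and $t_{k+1}\le2t_k/\theta$.

Put $p_0=0$. Let $p_i$ be the first index with $t_{p_i}\ge(8/\eta)t_{p_{i-1}}$, for as long as one exists. Suppose that this defines $p_1,\ldots,p_N$, and write $R_i=t_{p_i}$. Then $R_i\le\frac{16}{\theta\eta}R_{i-1}$ and $t_m<(8/\eta)R_N$, so

$$\Lambda\le t_m\le\Big(\frac{16}{\theta\eta}\Big)^{N+1}\|y_0-z\|. \tag{22}$$

It remains to bound $N$. The run from $p_{i-1}$ to $p_i$ lasts at least $R_i/2$. By Lemma 2, it contains indices $p_{i-1}\le h_i\le k_i<p_i$ with $\varphi_{k_i}(y_{h_i})\ge\eta R_i/2$. Since $\varphi_{k_i}(z)\le0$,

$$\langle g_{k_i},y_{h_i}-z\rangle\ge\eta R_i/2.$$

For $i<j$ we have $k_i<h_j$, so (8) gives

$$\langle g_{k_i},y_{h_j}-z\rangle\le\langle g_{k_i},y_{h_j}-y_{k_i}\rangle+\|y_{k_i}-z\|\le\frac\eta8R_j+R_i\le\frac\eta4R_j.$$

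Because $\|y_{h_j}-z\|\le R_j$, these two inequalities imply $\|g_{k_j}-g_{k_i}\|\ge\eta/4$. By comparison of volumes, the unit ball contains at most $(1+8/\eta)^n\le(9/\eta)^n$ points with this separation. Substitute this bound on $N$ in (22), and take the infimum over $z\in Z$. ∎

## Appendix D: Proof of Lemma 3

Assume again that $L=1$. Write $r=r(x_k)$, $\sigma=\sigma_k$ and $\xi=-r-\nabla G(x_k)$. By (14), $\xi\in\partial H(x_k+r)$.

For $l\ge k$, let $e_l$ be obtained from $r$ by setting the blocks in $\mathcal J_k\cup\cdots\cup\mathcal J_{l-1}$ to zero. Thus $x_l+e_l$ agrees with $x_l$ on the blocks selected since iteration $k$, and with $x_k+r$ on the others. In particular, it lies in $\operatorname{dom}H$. Define

$$E_l=G(x_l)+H(x_l+e_l)-\langle\xi,e_l\rangle,\qquad\Gamma_l=\|\nabla G(x_l)-\nabla G(x_k)\|.$$

Note that $e_k=r$ and $\|\nabla G(x_l)+\xi\|\le\Gamma_l+\sigma$.

*Step 1: A lower bound on $E_l$.* A convex function with 1-Lipschitz gradient satisfies [20, Theorem 2.1.5]

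$$G(x_l)\ge G(x_k)+\langle\nabla G(x_k),x_l-x_k\rangle+\tfrac12\Gamma_l^2.$$

Adding the subgradient inequality for $H$ at $x_k+r$, and using $\nabla G(x_k)+\xi=\sigma g$, gives

$$\sigma\langle g,x_l-x_k\rangle+\tfrac12\Gamma_l^2\le E_l-E_k. \tag{23}$$

In the same way, for every $z$,

$$\sigma\langle g,z-x_k\rangle\le F(z)-E_k. \tag{24}$$

*Step 2: An upper bound on $E_l$.* Put $f_l=e_l-e_{l+1}$, which is the restriction of $e_l$ to $\mathcal J_l$. Call iteration $l$ *exceptional* if $f_l\ne0$. There are at most $M$ exceptional iterations. At every other iteration, separability gives $E_{l+1}-E_l=F(x_{l+1})-F(x_l)$.

At an exceptional iteration, (14) gives

$$H(x_{l+1}+e_{l+1})-H(x_l+e_l)\le\langle\nabla G(x_l)+Q_ld_l,\ f_l-d_l\rangle.$$

Combining this with (5) and $\|f_l\|\le\sigma$, we get

$$\begin{aligned}E_{l+1}-E_l&\le-a\|d_l\|^2+\langle\nabla G(x_l)+\xi+Q_ld_l,f_l\rangle\\&\le-\tfrac a2\|d_l\|^2+\sigma\Gamma_l+C_2\sigma^2,\end{aligned}$$

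where $C_2=1+\kappa^2/(2a)$.

Let $\pi_l=\frac a2\|d_l\|^2$ at exceptional iterations, and $\pi_l=F(x_l)-F(x_{l+1})$ otherwise. In both cases $\pi_l\ge\frac a2\|d_l\|^2$. Fix $j\ge k'$ and put $\Gamma=\max_{k\le l\le j}\Gamma_l$. Summation gives

$$E_l-E_k\le-\sum_{i=k}^{l-1}\pi_i+M\sigma\Gamma+MC_2\sigma^2,\qquad k\le l\le j. \tag{25}$$

By (23) and (25), $\frac12\Gamma^2\le\sigma\ell(k,j)+M\sigma\Gamma+MC_2\sigma^2$. Since $M\sigma\Gamma\le\frac14\Gamma^2+M^2\sigma^2$, it follows that

$$\Gamma\le2\sqrt{\sigma\ell(k,j)}+2\sigma\sqrt{M^2+MC_2}. \tag{26}$$

*Step 3: The decrease controls the length.* Put $\Pi=\sum_{l=k}^{k'-1}\pi_l$. Split these iterations into consecutive groups of $T$, leaving at most one incomplete group. By (7), each complete group without an exceptional iteration contributes at least $\nu\sigma^2/4$ to $\Pi$. Hence

$$k'-k\le T\Big(M+1+\frac{4\Pi}{\nu\sigma^2}\Big).$$

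Summing $\sigma\|d_l\|\le\frac12(\sigma^2+\|d_l\|^2)$ now gives

$$\sigma\ell(k,k')\le\tfrac12T(M+1)\sigma^2+\Big(\frac{2T}\nu+\frac1a\Big)\Pi.$$

With $\gamma=(2T/\nu+1/a)^{-1}\le1$, we conclude that

$$\Pi\ge\gamma\sigma\ell(k,k')-T(M+1)\sigma^2. \tag{27}$$

Insert (26) and (27) in (25) with $l=j$. Then (23), divided by $\sigma$, gives (11).

Finally, let $z\in X^*$ and take $j=k'$. By minimality of $z$ and smoothness of $G$,

$$F(z)\le F(x_{k'}+e_{k'})\le E_{k'}+\langle\nabla G(x_{k'})+\xi,e_{k'}\rangle+\tfrac12\|e_{k'}\|^2\le E_{k'}+\sigma\Gamma+\tfrac32\sigma^2.$$

Combining this with (24)–(27), and enlarging $C_1$, proves the claim for $z$. ∎

## Appendix E: Proof of Theorem 2

Take $\gamma$ and $C_1$ from Lemma 3. Set $\theta=\gamma/4$, define $\eta$ by (9), and put

$$\varepsilon=\eta/8,\qquad C_3=C_1+C_1^2/(4\varepsilon),\qquad A=4C_3/\gamma.$$

Then $\varepsilon\le\gamma/4$, and for all $\sigma,\ell\ge0$,

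$$C_1\big(\sigma+\sqrt{\sigma\ell}\big)\le C_3\sigma+\varepsilon\ell. \tag{28}$$

If some $\sigma_k=0$, then $x_k\in X^*$, and the sequence stays there by Lemma 1. It therefore suffices to bound $\ell(0,m)$ for each $m\ge1$ such that $\sigma_k>0$ for all $k<m$.

Divide the first $m$ iterations into stages. Put $k_0=0$. Let $k_{i+1}$ be the first index $k$ with $k_i<k<m$ and $\sigma_k<\sigma_{k_i}/2$, or $m$ if there is none. Write $\ell_i=\ell(k_i,k_{i+1})$. Call stage $i$ *long* if $\ell_i\ge A\sigma_{k_i}$, and *short* otherwise.

The numbers $\sigma_{k_i}$ decrease by at least half at each stage. Consequently, the short stages before the first long stage have total length at most $2A\sigma_0$. The short stages after a long stage $i$ have total length at most $A\sigma_{k_i}\le\ell_i$.

Suppose that there is a long stage. Form a path from the starting iterates of the long stages, followed by $x_m$. Give the iterate $x_k$ the time $\ell(0,k)$, and attach to long stage $i$ the normal $-r(x_{k_i})/\sigma_{k_i}$. The corresponding step of this path has duration between $\ell_i$ and $2\ell_i$. Let $\varphi$ be its cut. Lemma 3 applies with $k=k_i$ and $k'=k_{i+1}$. Together with (28), it gives, for every $j\ge k_{i+1}$,

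$$\varphi(x_j)\le-\gamma\ell_i+C_3\sigma_{k_i}+\varepsilon\ell(k_i,j)+2\theta\ell_i\le-\frac\gamma4\ell_i+\varepsilon\ell(k_i,j).$$

For $z\in X^*$, the same calculation gives $\varphi(z)\le-\frac\gamma4\ell_i+\varepsilon\ell_i\le0$.

We have thus obtained a $(\theta,\eta/8)$-path whose cuts are nonpositive on $X^*$. Its first point is within $2A\sigma_0$ of $x_0$. Theorem 1 gives

$$\ell(0,m)\le2A\sigma_0+K\big(\operatorname{dist}(x_0,X^*)+2A\sigma_0\big).$$

This also holds when there is no long stage. Since $r$ is 2-Lipschitz and vanishes on $X^*$, we have $\sigma_0\le2\operatorname{dist}(x_0,X^*)$. The bound is independent of $m$, and $M\le n$, so (12) follows.

Finite length implies that $x_k$ converges to some $x_\infty$. The values $F(x_k)$ decrease to a finite limit, so (7) gives $\sigma_k\to0$. By continuity, $r(x_\infty)=0$, that is, $x_\infty\in X^*$. ∎
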